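# What Can Demonstrator Diversity Mean? An Axiomatic Classification for Latent Action Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Which assumptions on a group of demonstrators can reveal actions that are never observed? Schur (2026) gives one: if the policies are sufficiently scattered at every state, volume minimization recovers the latent dynamics. We classify the alternatives. We allow an arbitrary condition on the policies, including one that couples different states, and impose three requirements. Additional demonstrators must never hurt identification, no population may refute the condition in every environment, and the condition must survive limits. On $n$ states, exactly $2^n$ conditions qualify. Each says that the true actions span a minimum-volume enclosing simplex at some of the states, and says nothing at the others. Only one of them can identify the dynamics at every state. We assume no objective function, no ordering of models and no form of scattering. The volume criterion and the sufficiency of scattering both come out as conclusions, as does the impossibility of aligning action labels across states.

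## 1 Introduction

Videos and screen recordings show what happened, but rarely which action caused it. If several people act in one environment, differences between their recordings carry information about the hidden actions. Schur (2026) formalizes this through the identity

$$p(\cdot\mid o,e)=\sum_{a=1}^k p(\cdot\mid o,a)\,\pi_e(a\mid o),$$

where $o$ is the current observation, $e$ the demonstrator and $a$ the latent action. At each state, the observed transition laws lie in a simplex whose vertices are the latent transitions. Many simplices contain the same data. Schur selects the smallest, and proves this choice correct when the policies are sufficiently scattered. A continuity assumption on the dynamics then aligns the action labels across states.

Each of these steps looks like one option among many. Another notion of diversity might select a different simplex. It might cover demonstrators who give every action positive probability, as softmax policies do. Since the same people appear at every state, it might also use their behavior at one state to resolve the ambiguity at another.

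We show that three requirements remove all of this freedom. The main one is that recruiting more demonstrators should neither invalidate the assumption nor revive a model that was already excluded. The second is that the assumption should leave the linear relations among the demonstrators unrestricted. The third is closure under limits. Any such condition that can identify the dynamics is equivalent to statewise volume minimality. Thus a closed condition that is monotone in this sense, and that identifies the dynamics where volume minimization fails, must place testable restrictions on the linear relations in the data.

The difficulty is that a diversity condition need not come from any ranking of models. It might prefer one locally smallest simplex to another for reasons unrelated to volume, and its preferences might contain cycles. Most of our proof is devoted to excluding these possibilities.

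## 2 Related Work

Latent action models learn policies from observations alone (Edwards et al., 2019; Schmidt and Jiang, 2024). In econometrics, Hu and Xin (2019) identify dynamic choice models in which the choices are unobserved. Our setting is that of Schur (2026), where identification at a state rests on the demonstrators and the dynamics only need full rank. These works fix assumptions and study their consequences. For us, the assumption is the unknown.

Minimum-volume unmixing goes back to Craig (1994). Lin et al. (2015) and Fu et al. (2015, 2018) prove its correctness under scattering conditions. Chen et al. (2023) build volume minimality into their definition of identifiability, and Wu et al. (2022) relate it to maximum likelihood under uniformly distributed mixing weights. Recent work studies a dual maximum-volume program (Vu Thanh and Gillis, 2026) and finite-sample estimation (Li et al., 2026). Abdolali and Gillis (2021) obtain identification from a different assumption, which requires many data points on each facet. That a minimum-volume enclosing simplex touches the enclosed body at its facet centroids is due to Klee (1986). To our knowledge, no earlier work classifies the possible conditions on the mixing weights.

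Our approach follows the axiomatic tradition of Nash (1950) in bargaining and Csiszár (1991) in inverse problems. In geometric form, our monotonicity requirement is the choice axiom of Arrow (1959); see Freixas et al. (2023) for a related set-valued version of Nash's theorem. From Nash we borrow the idea of solving the most symmetric instance first. In his problem, that instance settles all others. In ours it yields only a first-order condition, and we face the classical gap between pairwise consistency and the existence of an ordering (Gale, 1960).

## 3 Problem Setting

There are $k\ge2$ latent actions. Put $d=k-1$, and let $\Delta$ be the simplex of distributions on $[k]$, viewed as a subset of $\mathbb R^d$. The observation space $\mathcal O$ is a measurable space with at least $k$ points and measurable singletons.

Fix a nonempty finite set $\mathcal Q\subseteq\mathcal O$ of states. For finite $\mathcal O$ one can take $\mathcal Q=\mathcal O$. Taking a single state covers statewise conditions on any observation space.

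**Observable and latent objects.** An *environment* $T=(T_o)_{o\in\mathcal Q}$ assigns to each state $k$ linearly independent probability measures $T_o=(t_1^o,\dots,t_k^o)$ on $\mathcal O$. A *population* is a finite set $\Pi\subseteq\Delta^{\mathcal Q}$ of policies, of any size, such that each polytope

$$K_o(\Pi)=\operatorname{conv}\{\pi(\cdot\mid o):\pi\in\Pi\}$$

has dimension $d$. This says that the policy matrix has rank $k$ at every state. A policy $\pi$ generates the observable kernel $T\pi=(\sum_a\pi(a\mid o)t_a^o)_{o\in\mathcal Q}$. The data are $T\Pi=\{T\pi:\pi\in\Pi\}$.

**Definition 3.1 (Diversity condition).** A *diversity condition* is any set $\mathcal C$ of populations. Its *identified set* at data $P$ is

$$\mathcal I_{\mathcal C}(P)=\{T':P=T'\Pi'\text{ for some }\Pi'\in\mathcal C\}.$$

**Goal.** We want to find all conditions with the following properties.

**Assumption 1 (Requirements on diversity).**

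1. **Monotonicity.** If $\Pi\in\mathcal C$ and $\Pi^+\supseteq\Pi$ is a population, then $T\in\mathcal I_{\mathcal C}(T\Pi^+)\subseteq\mathcal I_{\mathcal C}(T\Pi)$ for every environment $T$.
2. **Unrestrictiveness.** For every population $\Pi$, there is an environment $T$ with $\mathcal I_{\mathcal C}(T\Pi)\ne\emptyset$.
3. **Closedness.** If $\Pi_j\in\mathcal C$, $\Pi$ is a population, and $\operatorname{conv}\Pi_j\to\operatorname{conv}\Pi$ in Hausdorff distance, then $\Pi\in\mathcal C$.

The linear relations among the demonstrators' policies at a state can be read off the data, and they are the same in every environment. Unrestrictiveness says that these relations alone never refute $\mathcal C$. It does not require the explanation offered by $\mathcal C$ to be the true one.

## 4 Theoretical Guarantees

We first state the classification and its consequences. We then reduce it to one state, where it becomes a theorem about enclosing simplices. All proofs are in Appendix A.

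### 4.1 Classification of diversity conditions

**Definition 4.1 (Volume-tight).** A population $\Pi$ is *volume-tight at $o$* if no simplex in $\mathbb R^d$ containing $K_o(\Pi)$ has smaller volume than $\Delta$. For $\mathcal Q_0\subseteq\mathcal Q$, let $\mathcal V_{\mathcal Q_0}$ be the set of populations that are volume-tight at every $o\in\mathcal Q_0$.

Equivalently, the true transitions minimize Schur's Gram determinant at $o$ in every environment. Indeed, a competing factorization has $T_o'=T_oM$, where the columns of $M$ are the vertices of a simplex containing $K_o(\Pi)$. The Gram determinant changes by $\det(M)^2$, the squared volume ratio. Any given $M$ is feasible when the $t_a^o$ are distributions on $k$ points that are close enough to uniform.

**Theorem 4.1 (Classification).** A diversity condition $\mathcal C$ satisfies Assumption 1 if and only if $\mathcal C=\mathcal V_{\mathcal Q_0}$ for some $\mathcal Q_0\subseteq\mathcal Q$.

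One successful instance of identification therefore determines the whole condition.

**Corollary 4.1 (The only identifying condition).** Let $\mathcal C$ satisfy Assumption 1. Suppose that for one population $\Pi\in\mathcal C$ and every $T$, the set $\mathcal I_{\mathcal C}(T\Pi)$ contains only statewise relabelings of $T$. Then $\mathcal C=\mathcal V_{\mathcal Q}$. In particular:

- (a) $\mathcal C$ contains every population that is sufficiently scattered at each state.
- (b) In every population in $\mathcal C$, for every state and action, some mixture of the demonstrators is uniform on the other $k-1$ actions at that state. No population of strictly positive policies belongs to $\mathcal C$.
- (c) Every identified set is invariant under relabeling the actions separately at each state.

By (b), the need for exact zeros in the policies is shared by every identifying condition satisfying Assumption 1. By (c), aligning the labels requires further information, such as the continuity used by Schur (2026).

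### 4.2 From global conditions to statewise choice rules

Throughout, polytopes and simplices in $\mathbb R^d$ are full-dimensional, and convergence is in Hausdorff distance.

**Definition 4.2 (Choice rule).** A *choice rule* assigns to each polytope $K$ a set $F(K)$ of simplices containing $K$, such that:

- **(F1)** $F(gK)=gF(K)$ for every invertible affine map $g$;
- **(F2)** if $S\in F(K)$ and $K\subseteq L\subseteq S$, then $S\in F(L)\subseteq F(K)$;
- **(F3)** $F(K)\ne\emptyset$;
- **(F4)** if $S_j\in F(K_j)$, $K_j\to K$ and $S_j\to S$, then $S\in F(K)$.

**Proposition 4.1 (States decouple).** If $\mathcal C$ satisfies Assumption 1, there are choice rules $F_o$ such that $\Pi\in\mathcal C$ exactly when $\Delta\in F_o(K_o(\Pi))$ for all $o\in\mathcal Q$.

**Theorem 4.2 (There are two choice rules).** In every dimension $d\ge1$, the only choice rules are the trivial rule, which selects all enclosing simplices, and the rule $\mathrm{MV}$, which selects all enclosing simplices of minimum volume.

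The proof has four parts. A nontrivial rule must select regular simplices around a ball, which is where sufficient scattering arises. Comparison with ellipsoids then shows that every selected simplex is a critical point of volume. Next, a controllability argument shows that two simplices selected for the same smooth, strictly convex body can have only countably many volume ratios. Finally, this countability makes the first variation of log-volume an exact differential, even across jumps of the rule. Integrating it gives global minimality.

The roles of the three requirements are as follows.

- Without unrestrictiveness, other conditions appear. Separability, meaning $K_o(\Pi)=\Delta$ for all $o$, is monotone and closed.
- The inclusion of identified sets in the monotonicity requirement is needed. Consider the condition that $\Delta$ has at most twice the minimal enclosing volume at each state. It is unrestrictive, closed and preserved by adding demonstrators, but it is not on our list.
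- We do not know whether closedness can be dropped.

## 5 Conclusion

Under monotonicity, unrestrictiveness and closedness, statewise volume minimality is the only notion of demonstrator diversity that identifies latent dynamics. The result concerns exact observable laws, a known number of actions and full-rank models. Within that setting, a method that goes further must give up one of the three requirements or bring in other information, such as action labels or structure in the dynamics.

## A Proofs

### A.1 Proof of Proposition 4.1

Any finitely many simplices in $\mathbb R^d$ lie in one large simplex. Mapping it affinely onto the convex hull of $k$ distinct Dirac measures turns each of them into a tuple of linearly independent probability measures. We call this *realizing* the simplices.

Let $X\subseteq(\mathbb R^d)^{\mathcal Q}$ be finite, with projections whose convex hulls $K_o$ are full-dimensional. Let $\mathbf F(X)$ consist of the tuples $\mathbf S=(S_o)$ of labeled simplices such that $X\subseteq\prod_oS_o$ and the barycentric coordinates of $X$ form a population in $\mathcal C$. By construction, $\mathbf F$ is equivariant under a separate affine map at each state.

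The set $\mathbf F(X)$ is nonempty. To see this, express $X$ as a population $\Pi$ in any enclosing simplices. Unrestrictiveness gives $T\Pi=T'\Pi'$ with $\Pi'\in\mathcal C$. At each state the data span the affine hulls of both $T_o$ and $T_o'$. We can therefore pull each $T_o'$ back to $\mathbb R^d$, which gives a member of $\mathbf F(X)$.

Suppose $\mathbf S\in\mathbf F(X)$ and $X\subseteq X^+\subseteq\prod_oS_o$. Realize $\mathbf S$ together with any given member of $\mathbf F(X^+)$ and apply monotonicity. This yields

$$\mathbf S\in\mathbf F(X^+)\subseteq\mathbf F(X).\tag{1}$$

If $X\subseteq X^+$ have the same hulls $\mathbf K=(K_o)$, then (1) applies to every $\mathbf S\in\mathbf F(X)$, so $\mathbf F(X)=\mathbf F(X^+)$. Taking unions shows that $\mathbf F(X)$ depends only on $\mathbf K$. We write it as $\mathbf F(\mathbf K)$.

If $\mathbf S\in\mathbf F(\mathbf K)$, then $\mathbf S\in\mathbf F(\mathbf S)\subseteq\mathbf F(\mathbf K)$ by (1). By equivariance, $\mathbf F(\mathbf S)$ contains all statewise relabelings of $\mathbf S$. We may therefore forget the labels.

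Choose simplices $\mathbf S_{-o}$ at the states other than $o$, and define

$$F_o(K)=\{S:(S,\mathbf S_{-o})\in\mathbf F(K,\mathbf S_{-o})\}.$$

By equivariance, this does not depend on $\mathbf S_{-o}$ and satisfies (F1). Property (F2) follows from (1). Property (F4) follows from closedness, applied to products of vertex sets.

For $\mathbf S\in\mathbf F(\mathbf K)$, (1) gives $\mathbf S\in\mathbf F(K_o,\mathbf S_{-o})\subseteq\mathbf F(\mathbf K)$. The membership shows $S_o\in F_o(K_o)$, which proves (F3). The inclusion shows that $S_o$ can be replaced by any member of $F_o(K_o)$. Replacing one coordinate at a time gives $\mathbf F(\mathbf K)=\prod_oF_o(K_o)$. ∎

### A.2 Proof of Theorem 4.2

The trivial rule satisfies (F1)–(F4). So does MV, because the minimal enclosing volume is attained and is monotone and continuous in $K$. We prove that there are no others.

A *body* is a compact convex set with nonempty interior, and $h_K$ is its support function. For a simplex $S$, write $v_a$ for its vertices, $\ell_a$ for its barycentric coordinates, and $c_a$ for the centroid of the facet $\{\ell_a=0\}$. Then

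$$\ell_a(c_b)=1/d\quad(a\ne b),\qquad v_a=\sum_bc_b-d\,c_a.\tag{2}$$

In the Euclidean distance $\|x-y\|_S^2=\sum_a(\ell_a(x)-\ell_a(y))^2$, the simplex $S$ is regular. Its inscribed ball is an ellipsoid $E_S$, which meets $\partial S$ exactly at the $c_a$.

We use three standard tools.

- **Flow invariance** (Nagumo's theorem; Brezis, 1970). Let $D$ be relatively closed in an open set $N\subseteq\mathbb R^r$, and let $Y$ be a smooth vector field on $N$. If $\operatorname{dist}(x+tY(x),D)=o(t)$ as $t\downarrow0$ for every $x\in D$, then forward trajectories of $Y$ starting in $D$ stay in $D$.
- **Chow's theorem** (Chow, 1939). Suppose a family of smooth vector fields and their Lie brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many forward or backward trajectories of the family.
- **Semialgebraic geometry** (Bochnak et al., 1998). Semialgebraic sets admit finite cylindrical decompositions into analytic cells. Semialgebraic families of nonempty sets admit semialgebraic selections, and these are analytic off a set of lower dimension. A $C^1$ semialgebraic real function has finitely many critical values.

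Fix a choice rule $F$. Applying (F2) twice with $L=S\cap S'$ gives the *exchange property*:

$$S\in F(K),\quad S'\in F(K'),\quad K\subseteq S',\quad K'\subseteq S\quad\Longrightarrow\quad S'\in F(K).\tag{3}$$

#### Part 1: the rule at an ellipsoid

**Lemma A.1.** If $S_0\in F(K_0)$ and $K_0\subseteq\operatorname{int}S_0$ for some $K_0,S_0$, then $F$ is trivial.

*Proof.* Let $S\in F(K)$. If $S'\supseteq K$ is close to $S$, an affine map $g$ with $gS_0=S'$ satisfies $gK_0\subseteq S$. Since $S'\in F(gK_0)$, (3) gives $S'\in F(K)$. Thus $F(K)$ is open in the space of simplices containing $K$. It is also closed and nonempty.

That space is connected. Place the origin in $\operatorname{int}K$, and join two enclosing simplices by a path of simplices with the origin in their interiors. A large dilation of the whole path encloses $K$, and its endpoints are joined to the original simplices by dilations. ∎

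Assume from now on that $F$ is nontrivial. Let $B$ be the Euclidean unit ball.

**Lemma A.2.** Let $U\subseteq\partial B$ have at most $k$ points, and suppose it is not the vertex set of a regular $d$-simplex. Then there are $R\in O(d)$ and a polynomial $q$ of degree at most two with $q<0$ on $U$ and $q>0$ on $RU$.

*Proof.* If $U$ lies in a hyperplane $\{\ell=0\}$, choose $R$ so that $RU$ misses it, and take $q=\ell^2-\varepsilon$ with small $\varepsilon>0$.

Otherwise $d\ge2$ and $U=\{u_1,\dots,u_k\}$ is an affine basis, with barycentric coordinates $\ell_a$. If $\nabla\ell_a$ were parallel to $u_a$ for every $a$, then $\langle u_a,u_b\rangle$ would not depend on $b\ne a$, and $U$ would be regular. Fix $a$ for which they are not parallel.

Choose $y\perp u_a$ with $\langle\nabla\ell_a,y\rangle\ne0$. The centroid of $U\setminus\{u_a\}$ lies in $\operatorname{int}B$. The line through it in direction $y$ meets $\partial B$ at points $v,w$ with

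$$\langle v,u_a\rangle=\langle w,u_a\rangle,\qquad\ell_a(v)\ell_a(w)<0.$$

Hence some $R\in O(d)$ has $Ru_a=v$ and $Rw=u_a$. Put $s_b=\ell_b(R^{-1}u_a)\,\ell_a(Ru_b)$, so that $s_a<0$. After a small perturbation of $R$, we also have $\ell_a(Ru_b)\ne0$ for all $b$.

The affine combination $u_a=\sum_b\ell_b(R^{-1}u_a)Ru_b$ gives $\sum_bs_b=1$. The $s_b$ therefore take both signs, and there are $\theta_b>0$ with $\sum_b\theta_bs_b=0$. Let $\lambda$ be the affine function with $\lambda(Ru_b)=\theta_b\ell_a(Ru_b)$. Then $\lambda(u_a)=0$, so $\lambda\ell_a$ vanishes on $U$ and is positive on $RU$. Take $q=\lambda\ell_a-\varepsilon$. ∎

**Lemma A.3.** If polytopes $K_j$ converge to $B$ and $S_j\in F(K_j)$, then a subsequence of $S_j$ converges to a simplex $S$ with $E_S=B$.

*Proof.* Write $S_j=\{x:\langle x,u_a^j\rangle\le h_a^j,\ a\in[k]\}$ with unit normals. Along a subsequence, $u_a^j\to u_a$ and $h_a^j\to h_a\in[1,\infty]$. Put $U=\{u_a:h_a=1\}$. If $U$ is the vertex set of a regular $d$-simplex, we are done.

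Otherwise take $R,q$ from Lemma A.2. On $\partial B$ we can write $q(u)=u^\top Au+b^\top u$. For $g(x)=x+\varepsilon(Ax+b)$ and unit $u$,

$$h_{gB}(u)=1+\varepsilon q(u)+O(\varepsilon^2),\qquad h_{g^{-1}B}(u)=1-\varepsilon q(u)+O(\varepsilon^2).$$

For small $\varepsilon>0$ this gives $h_{gB}(u_a)<h_a$ and $h_{g^{-1}B}(Ru_a)<h_a$ for all $a$. For large $j$ it follows that $gRK_j\subseteq S_j$ and $K_j\subseteq\operatorname{int}gRS_j$. By (3), $gRS_j\in F(K_j)$, contradicting Lemma A.1. ∎

We now extend $F$ to all bodies. For a simplex $S\supseteq K$, declare $S\in F(K)$ if $S\in F(M)$ for every polytope $M$ with $K\subseteq M\subseteq S$. By (F2), nothing changes on polytopes.

**Lemma A.4.** The extension satisfies (F1), (F2) and (F4). For every ellipsoid $E$, we have $F(E)=\{S:E_S=E\}$.

*Proof.* Property (F1) and the membership in (F2) are immediate. For the inclusion, let $S\in F(K)$, $K\subseteq L\subseteq S$ and $S'\in F(L)$. Take a polytope $K\subseteq M\subseteq S'$. Then $S\in F(S\cap M)$ and $S'\in F(S\cap S')$. By (F2) for polytopes, $S'\in F(S\cap M)$, and hence $S'\in F(M)$.

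For (F4), apply affine maps tending to the identity to arrange $S_j=S$. Given a polytope $K\subseteq M\subseteq S$, choose dilates $M_j\supseteq M\cup K_j$ converging to $M$. Then $S\in F(M_j\cap S)$, so $S\in F(M)$.

Lemma A.3 and (F4) give some $S\in F(B)$ with $E_S=B$. All such simplices are orthogonal images of one another, so they all lie in $F(B)$. Conversely, for $S\in F(B)$, apply Lemma A.3 with $S_j=S$ and polytopes $B\subseteq K_j\subseteq S$. Equivariance handles general ellipsoids. ∎

#### Part 2: selected simplices are critical

**Lemma A.5.** If $S\in F(K)$, then every facet centroid of $S$ lies in $K$.

*Proof.* Suppose $c_1\notin K$. Choose an affine $\varphi$ that is positive on $K$ and negative at $c_1$. For small $\varepsilon>0$,

$$S_\varepsilon=\{\ell_1+\varepsilon\varphi\ge0,\ \ell_2\ge0,\dots,\ell_k\ge0\}$$

is a simplex containing $K$, and $E_{S_\varepsilon}\to E_S$ as $\varepsilon\to0$.

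For small $\varepsilon$ we have $\ell_1>0$ on $E_{S_\varepsilon}$. Otherwise, along a sequence $\varepsilon\to0$, these ellipsoids would contain points with $\ell_1\le0$ and hence $\varphi\ge0$. Such points must converge to $c_1$, where $\varphi<0$.

Thus $E_{S_\varepsilon}\subseteq S$, and (3) gives $S\in F(E_{S_\varepsilon})$. By Lemma A.4, $E_{S_\varepsilon}=E_S$. This is impossible, since $\ell_1$ vanishes at $c_1\in E_S$. ∎

By (2), selected simplices stay bounded when $K$ does. Together with (F4), this gives:

$$K_j\to K,\quad S_j\in F(K_j)\quad\Longrightarrow\quad\text{a subsequence of }S_j\text{ converges to a member of }F(K).\tag{4}$$

In particular, (F3) holds for all bodies. If $d=1$, every body is an ellipsoid and Lemma A.4 proves the theorem. Assume now that $d\ge2$.

For $J\subseteq[k]$ and $\eta>0$, define the *rounded simplex*

$$\widehat S=\{x\in S:\ell_b(x)\ge\eta\|x-c_b\|_S^2\text{ for all }b\in J\}.$$

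Each new constraint is a $\|\cdot\|_S$-ball tangent to facet $b$ at $c_b$, with radius proportional to $1/\eta$. We always take $\eta$ so small that this radius exceeds that of $E_S$. Then $E_S\subseteq\widehat S\subseteq S$ and $E_S\cap\partial\widehat S=\{c_1,\dots,c_k\}$.

By (F2), $S\in F(\widehat S)\subseteq F(E_S)$. Any member of $F(\widehat S)$ therefore has its facet centroids in $E_S\cap\partial\widehat S$, and by (2) it equals $S$. Including the case $J=\emptyset$, we obtain

$$F(\widehat S)=F(S)=\{S\}.\tag{5}$$

#### Part 3: ties have countably many volume ratios

Fix a labeled simplex $S'$ and a nonempty $J\subseteq[k]$. Consider the simplices near $S'$ that keep its facet half-spaces outside $J$. With the origin inside $S'$, write their remaining half-spaces as $\langle x,w_b\rangle\le1$, and use $(w_b)_{b\in J}$ as coordinates. The first variation of volume is

$$\mathrm d\operatorname{vol}=-\sum_{b\in J}\frac{\operatorname{area}(\text{facet }b)}{|w_b|}\,\alpha_b,\qquad\alpha_b=\langle c_b,\mathrm dw_b\rangle.$$

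This is nonzero. Hence $S'$ has arbitrarily small neighborhoods diffeomorphic to a ball times an interval, with volume as the last coordinate. We call them *boxes*.

**Lemma A.6.** Fix $\eta$, a box $N$, and a relatively closed set $D\subseteq N$. Suppose that $W\in D$, $W'\in N$ and $\widehat W\subseteq W'$ imply $W'\in D$. Then $D=\{W\in N:\operatorname{vol}W\ge v\}$ for some $v\in[0,\infty]$.

*Proof.* Call a smooth vector field $Y$ a *tilt of facet $b$* if it moves only $w_b$ and $\alpha_b(Y)=0$. Let $W\in D$, and let $y$ be the $w_b$-component of $Y(W)$. On $\widehat W$ we have $1-\langle x,w_b\rangle\ge\kappa|x-c_b|^2$ for some $\kappa>0$. Since $\langle c_b,y\rangle=0$,

$$\langle x,w_b+ty\rangle\le1-\kappa|x-c_b|^2+t\langle x-c_b,y\rangle\le1+Ct^2\qquad(x\in\widehat W).$$

Replacing $w_b$ by $(w_b+ty)/(1+Ct^2)$ thus gives a member of $D$ for small $|t|$. By flow invariance, $D$ is invariant under all tilts, forward and backward.

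The tilts span $\bigcap_{b\in J}\ker\alpha_b$. We show that adding their brackets spans $\ker\mathrm d\operatorname{vol}$. Let $Y$ and $Y'$ tilt distinct facets $b$ and $b'$. Then $\alpha_e([Y,Y'])=0$ for $e\notin\{b,b'\}$, and

$$\alpha_b([Y,Y'])=-\mathrm d\alpha_b(Y,Y')=\langle Y'c_b,\,Yw_b\rangle.$$

Moving facet $b'$ slides its vertices with velocities $\dot v_a=s_a(v_a-v_{b'})$, where the $s_a$ are arbitrary. The motion is a tilt exactly when $\sum_as_a=0$. Choose $a\notin\{b,b'\}$, and set $s_a=1$, $s_b=-1$ and all other coefficients to zero. Then $Y'c_b=(v_a-v_{b'})/d\ne0$.

This vector is orthogonal to $w_b$, so it is not parallel to $c_b$. Since $Yw_b$ can be any vector orthogonal to $c_b$, we can make $\alpha_b([Y,Y'])\ne0$. Fixing $b'$ and varying $b$ supplies the missing $|J|-1$ directions.

By Chow's theorem, $D$ is a union of volume level sets in $N$. Its set of volumes is relatively closed. That set also contains a right neighborhood of each of its points, because a facet in $J$ can be pushed outward. The claim follows. ∎

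Call a body *round* if it is strictly convex and has a unique supporting hyperplane at each boundary point.

**Lemma A.7.** The set

$$\Lambda=\{\log\operatorname{vol}S'-\log\operatorname{vol}S:\ K\text{ round},\ S,S'\in F(K)\}$$

is countable.

*Proof.* Call distinct $S,S'\in F(K)$ *adjacent* if $F(S\cap S')=\{S,S'\}$.

*Step 1: for round $K$, any two members of $F(K)$ are joined by a finite chain of adjacent pairs.* Let $c(S)\subseteq\partial K$ be the set of facet centroids of $S\in F(K)$. It is an affine basis. Write $u_c$ for the outer normal of $K$ at $c$. By (2),

$$\langle u_c,\cdot\rangle\text{ is constant on }c(S)\setminus\{c\}\qquad\text{for each }c\in c(S).\tag{6}$$

Any $k-1$ facet normals are linearly independent, so (6) determines the last centroid from the other $k-1$. Distinct members of $F(K)$ therefore differ in at least two centroids.

Suppose $S,S'$ share $j$ centroids and $F(S\cap S')$ contains a third simplex $S''$. By (F2), $S''\in F(K)$. Each point of $c(S'')$ lies in $K$ and on $\partial(S\cap S')$. Strict convexity gives $c(S'')\subseteq c(S)\cup c(S')$. Hence $c(S'')$ contains at least two points of $c(S)\setminus c(S')$ and at least two points of $c(S')\setminus c(S)$.

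If $j\ge2$, it also contains every common centroid $c$. Otherwise (6), for $S$ and for $S'$, would make $\langle u_c,\cdot\rangle$ constant on the affine basis $c(S'')$. In all cases, $S''$ shares more than $j$ centroids with each of $S$ and $S'$. Downward induction on $j$ completes the step.

*Step 2: adjacent pairs have countably many volume ratios.* Label an adjacent pair so that its common facet half-spaces have the same labels. Let $J\ne\emptyset$ be the remaining labels. Since the supporting hyperplanes of $K$ are unique:

$$\text{each facet centroid of either simplex strictly satisfies the $J$-inequalities of the other.}\tag{7}$$

By (F1) we may fix the labeled simplex $S$. Let $\mathcal T_J$ consist of all labeled $S'$ that share its half-spaces outside $J$, satisfy (7), and have $F(S\cap S')=\{S,S'\}$. It suffices to show that volume is locally constant on $\mathcal T_J$, since this space is second countable.

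Fix $S'\in\mathcal T_J$. For $W$ in a box $N$ around $S'$, put $K_W=S\cap\widehat W$, rounding the facets in $J$. As $N$ shrinks and $\eta\to0$, these bodies converge to $S\cap S'$. By (7), they eventually coincide with $S$ on fixed neighborhoods of the points of $c(S)$, and with $\widehat W$ on fixed neighborhoods of the points of $c(S')$.

By (4), we can fix $N$ and $\eta$ so that every $S''\in F(K_W)$ has all its facet centroids in the first family of neighborhoods, or all in the second. These centroids lie in $K_W$ by Lemma A.5.

In the first case, the linear functional defining each facet of $S''$ has a local maximum on $S$ at that facet's centroid. By convexity the maximum is global, so $K_W\subseteq S\subseteq S''$. Then (F2) and (5) give $S''=S$. In the second case the same argument gives $\widehat W\subseteq S''$ and $S''=W$. Thus $F(K_W)\subseteq\{S,W\}$, and (F2) yields

$$F(S\cap W)\subseteq F(K_W).$$

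Let $D=\{W\in N:S\in F(S\cap W)\}$, which is relatively closed. If $W\in D$, then $S\in F(K_W)$. If also $\widehat W\subseteq W'\in N$, then $K_W\subseteq S\cap W'\subseteq S$, so $W'\in D$. Lemma A.6 gives $D=\{W\in N:\operatorname{vol}W\ge v\}$.

Every $W\in\mathcal T_J\cap N$ lies in $D$. If $\operatorname{vol}W>v$, push one facet in $J$ slightly inward to obtain $W^-\in D$. By (F2), $W\in F(S\cap W)\subseteq F(S\cap W^-)$. This contradicts Lemma A.5, because a facet of $W$ misses $W^-$. So the volume equals $v$ throughout $\mathcal T_J\cap N$. ∎

#### Part 4: from critical points to global minima

The next lemma is an envelope theorem for selections of critical points that may jump.

**Lemma A.8.** Let $\Omega\subseteq\mathbb R^2$ be an open square, $\mathcal U$ an open semialgebraic set, and $V:\Omega\times\mathcal U\to(0,\infty)$ a $C^1$ semialgebraic function. Put $\Psi=\log V$. For each $z\in\Omega$, let $\Gamma(z)$ be a nonempty set of critical points of $\Psi(z,\cdot)$. Assume that:

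- the graph of $\Gamma$ is compact over compact subsets of $\Omega$;
- all differences $\Psi(z,u)-\Psi(z,u')$ with $u,u'\in\Gamma(z)$ lie in one countable set $\Lambda$.

Then the following hold.

- (a) Along any $C^1$ semialgebraic arc $\gamma$, the number $\partial_z\Psi(\gamma(t),u)\cdot\dot\gamma(t)$ is independent of $u\in\Gamma(\gamma(t))$ for all but countably many $t$.
- (b) Its integral around any closed axis-parallel rectangle in $\Omega$ is zero.

*Proof.* Each $V(z,\cdot)$ has finitely many critical values. Off a semialgebraic set of dimension at most one, $\Omega$ therefore splits into finitely many connected open cells on which these values are analytic semialgebraic functions $V_1<\dots<V_r$. Put $\psi_i=\log V_i$. After refining the cells, we may assume

$$\partial_z\Psi(z,u)=\nabla\psi_i(z)\quad\text{for every critical point $u$ with value }V_i(z).\tag{8}$$

Indeed, the set of $z$ where (8) fails is semialgebraic. If it had interior, a semialgebraic selection $u(z)$ of violating points would be $C^1$ on an open set. Differentiating $\Psi(z,u(z))=\psi_i(z)$ would then give a contradiction.

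(a) Apply the same argument to $V(\gamma(t),u)$. Off finitely many $t$, two members of $\Gamma(\gamma(t))$ give different derivatives only where some $\psi_i-\psi_j$ takes a value in $\Lambda$ and has nonzero derivative. Such points are isolated in their level sets, so there are countably many.

(b) From each open cell, remove the level sets $\{\psi_i-\psi_j=\lambda\}$ with $\lambda\in\Lambda$ and $\psi_i-\psi_j$ nonconstant. At a remaining point $z$, the branches $\psi_i$ represented in $\Gamma(z)$ differ by constants. By compactness of the graph, no other branches are represented near $z$. So (8) shows that

$$\omega=\partial_z\Psi(z,u)\cdot\mathrm dz,\qquad u\in\Gamma(z),$$

is single-valued, smooth and closed near $z$. Thus $\omega$ is a locally bounded form, smooth and closed on an open set of full measure. The support $Z$ of the distribution $\mathrm d\omega$ is covered by countably many compact subarcs of embedded analytic semialgebraic arcs.

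Suppose $Z\ne\emptyset$. By Baire's theorem, $Z$ lies in a single arc near one of its points. Choose smooth local coordinates in which that arc is $\{y=0\}$, and write $\omega=\omega_1\,\mathrm dx+\omega_2\,\mathrm dy$. By (a) and compactness of the graph, $\omega_1(x,y)$ has the same limit from both sides as $y\to0$, for almost every $x$.

Let $\phi$ be a test function in this chart, and let $\chi$ be a smooth compactly supported function equal to one near zero. Replacing $\phi$ by $\phi\,\chi(y/\varepsilon)$ does not change $\langle\mathrm d\omega,\phi\rangle$. Hence

$$\langle\mathrm d\omega,\phi\rangle=\iint\omega_1(x,\varepsilon y)\,\phi(x,\varepsilon y)\,\chi'(y)\,\mathrm dx\,\mathrm dy+O(\varepsilon).$$

This tends to zero by dominated convergence, since $\int\chi'=0$. So $\mathrm d\omega$ vanishes in the chart, a contradiction.

Therefore $\omega=\mathrm df$ for a locally Lipschitz function $f$, and its integral vanishes around almost every rectangle. Approximate a given rectangle by such rectangles. By (a) and compactness of the graph, the tangential integrands converge almost everywhere on each side. Dominated convergence finishes the proof. ∎

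**Lemma A.9.** If $K=\{p\le0\}$ is a body and $p$ is a strongly convex polynomial, then every $S\in F(K)$ has minimum volume among the simplices containing $K$.

*Proof.* It suffices to compare $S$ with a simplex $S'$ such that $K\subseteq\operatorname{int}S'$. Choose a polynomial path $(g_s)_{s\in[0,1]}$ of invertible affine maps with $g_0=\mathrm{id}$ and $g_1S=S'$. Such a path exists: take $g_1$ orientation-preserving and approximate a continuous path with the endpoints fixed.

The body $K$ is round, and facet $b$ of $S$ is tangent to it at $c_b$. Strong convexity gives $\ell_b(x)\ge\kappa|x-c_b|^2$ on $K$ for some $\kappa>0$. Round all facets of $S$. For small $\eta$ we then have $K\subseteq\widehat S$, and

$$L=(1-\eta)\widehat S+\eta K$$

satisfies $K\subseteq L\subseteq S$ and $K\subseteq g_1L$.

A Minkowski sum of strictly convex bodies is round if one summand is round. Hence $L$ and all the bodies

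$$K_{s,t}=(1-t)K+t\,g_sL,\qquad s,t\in[0,1],$$

are round and semialgebraic. To obtain an open parameter domain, write $K_z=K_{\tau(z_1),\tau(z_2)}$, where $\tau(y)=3y^2-2y^3$ and $z\in\Omega=(-\frac12,\frac32)^2$. The function $\tau$ takes values in $[0,1]$ there, and increases from $0$ to $1$ on $[0,1]$.

Let $\mathcal U$ be the set of $k$-tuples $u=(u_a)$ that positively span $\mathbb R^d$, and put

$$V(z,u)=\operatorname{vol}\{x:\langle x,u_a\rangle\le h_{K_z}(u_a),\ a\in[k]\}.$$

This function is semialgebraic. It is $C^1$ because strict convexity makes $h_K$ and $h_L$ continuously differentiable away from the origin.

Let $\Gamma(z)$ consist of the tuples of unit facet normals of the members of $F(K_z)$. At such a tuple,

$$\partial_{u_a}V=\operatorname{area}(\text{facet }a)\,\big(\nabla h_{K_z}(u_a)-c_a\big).$$

Here $\nabla h_{K_z}(u_a)$ is the unique contact point, so this derivative vanishes by Lemma A.5. The other hypotheses of Lemma A.8 follow from (4) and Lemma A.7.

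We integrate along the four sides of the unit square, each in the increasing direction.

- On $s=0$, we have $K\subseteq K_z\subseteq S$. The simplex $S$ remains selected, so the integral is $0$.
- On $t=1$, the simplex $g_sS$ is selected. By criticality and the chain rule, the integral is $\log\operatorname{vol}S'-\log\operatorname{vol}S$.
- On $t=0$, the body is constant, so the integral is $0$.
- On $s=1$, the bodies increase, since $K\subseteq g_1L$. The integral is nonnegative.

By Lemma A.8(b), the first two integrals have the same sum as the last two. Hence $\operatorname{vol}S'\ge\operatorname{vol}S$. ∎

*Completion of the proof.* Every polytope is a limit of bodies as in Lemma A.9. Indeed, translate it to the form $\{x:\langle x,w_i\rangle\le1\text{ for all }i\}$, and choose $\rho>0$ with all $\langle x,w_i\rangle\ge-\rho$ on it. Then use

$$p_j(x)=\sum_i\left(\frac{\rho+\langle x,w_i\rangle}{\rho+1}\right)^{2j}+\frac{|x|^2}{j}-1.$$

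By (4) and continuity of the minimal volume,

$$F(K)\cap\mathrm{MV}(K)\ne\emptyset\quad\text{for every polytope }K.\tag{9}$$

Let $G$ be either $F$ or MV. Both are nontrivial choice rules, so Lemma A.5 and (5) apply to $G$. Given $S\in G(K)$, put $K_\varepsilon=(1-\varepsilon)K+\varepsilon S$ with $0<\varepsilon<1$.

Any $S'\in G(K_\varepsilon)$ belongs to $G(K)$, so each of its facets touches $K$. For each facet normal $u$ of $S'$,

$$h_K(u)=h_{S'}(u)\ge(1-\varepsilon)h_K(u)+\varepsilon h_S(u).$$

Thus $S\subseteq S'$, and $S'\in G(S)=\{S\}$. This proves $G(K_\varepsilon)=\{S\}$. By (9), $S$ belongs to both $F(K_\varepsilon)$ and $\mathrm{MV}(K_\varepsilon)$. Letting $\varepsilon\to0$ shows that it belongs to both $F(K)$ and $\mathrm{MV}(K)$. Hence $F=\mathrm{MV}$. ∎

### A.3 Proof of Theorem 4.1

If $\mathcal C$ satisfies Assumption 1, then Proposition 4.1 and Theorem 4.2 give $\mathcal C=\mathcal V_{\mathcal Q_0}$ with $\mathcal Q_0=\{o:F_o=\mathrm{MV}\}$.

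Conversely, consider $\mathcal V_{\mathcal Q_0}$. At a volume-tight state, adding demonstrators leaves the minimal enclosing volume unchanged. The true simplex remains a minimizer, and every minimizer for the larger data set is a minimizer for the smaller one. This is monotonicity.

For unrestrictiveness, choose a minimum-volume simplex around each $K_o(\Pi)$ and realize it together with $\Delta$, as in Section A.1. Closedness follows from continuity of the minimal enclosing volume. ∎

### A.4 Proof of Corollary 4.1

By Theorem 4.1, $\mathcal C=\mathcal V_{\mathcal Q_0}$. Suppose $o\notin\mathcal Q_0$. Take an environment whose transitions at $o$ are strictly positive distributions on the same $k$ points. Replace them by the $k$ Dirac measures, and change the policies at $o$ to match the data. The new population still lies in $\mathcal C$, and the new environment is not a relabeling of the old one. This contradicts the hypothesis, so $\mathcal Q_0=\mathcal Q$.

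The cone inclusion in the definition of sufficient scattering says that $E_\Delta\subseteq K_o(\Pi)$. Thus (a) follows from Lemma A.4 and (F2). Part (b) is Lemma A.5, since the facet centroids of $\Delta$ are the uniform distributions on $k-1$ actions. Part (c) holds because volume-tightness at a state does not depend on the labels there. ∎
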